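# On the number of non-PSD generators needed in $k$-PSD closures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-PSD closure relaxes the cone of $n\times n$ real positive semidefinite (PSD) matrices by constraining only the $k\times k$ principal submatrices. For $k=n-1$, the known analysis of its extreme rays shows that every member is a PSD matrix plus at most one non-PSD generator. We determine how far this extends. For $k=n-2$ and every $n\ge4$, three non-PSD generators always suffice and are sometimes necessary. For $2\le k\le n-3$, the number needed in the worst case lies between $n(n-k)/100$ and $n(n-k)/2$, so it is already unbounded for $k=n-3$. The constant $1/2$ is asymptotically exact when $n-k\to\infty$ and $n/(n-k)$ tends to an integer or to infinity. We also show that the largest dimension of a face containing no nonzero PSD matrix is $n(n-k)/2-O(n)$, uniformly for $2\le k<n$.

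## 1. Introduction

Let $\mathcal S^n$ be the space of real symmetric $n\times n$ matrices and $\mathcal S^n_+$ its PSD cone. A semidefinite program has the form
$$\min\{\langle C,X\rangle_F:\ \langle A_i,X\rangle_F=b_i\ (i=1,\dots,m),\ X\in\mathcal S^n_+\}.$$
For large $n$, as in power flow problems [1], the conic constraint is often replaced by constraints on small submatrices.

**Definition 1** ($k$-PSD closure [2]). For $2\le k\le n$, the cone $\mathcal S^{n,k}_+$ consists of those $X\in\mathcal S^n$ whose principal submatrices of order $k$ are PSD.

The distance from this cone to $\mathcal S^n_+$ is estimated in [2, 3], and the spectra of its members are studied in [3, 4, 5, 6]. Its dual is the factor width cone, for which Johnston, Moein and Plosker [7] study the number of generators needed to represent a matrix.

Less is known about the generators of $\mathcal S^{n,k}_+$ itself. Gouveia, Kovačec and Saee [8] show that the PSD generators are the rank-one PSD matrices, and they describe the remaining generators for $k=n-1$. Bhardwaj, Narayanan and Pathapati [9] give another proof for $k=n-1$, treat $k=2$, and exhibit a non-PSD generator for each $2\le k<n$. Their stated aim is to understand how many generators the relaxation adds as $k$ varies.

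Both proofs for $k=n-1$ show that a non-PSD matrix is a generator as soon as no rank-one PSD matrix can be subtracted from it within the cone. Hence every member of $\mathcal S^{n,n-1}_+$ is a PSD matrix plus at most *one* further generator. We ask what replaces "one" for smaller $k$. We know of no earlier bound for $3\le k\le n-2$ beyond Carathéodory's $n(n+1)/2$. We show that the answer is three for $k=n-2$, and that it has order $n(n-k)$ for $2\le k\le n-3$.

Section 2 states the results, Section 3 collects notation and lemmas, and Section 4 contains the proofs.

## 2. Main results

**Definition 2.** A *generator* of $\mathcal S^{n,k}_+$ is a matrix spanning an extreme ray. It is *new* if it is not PSD. A face is *PSD-free* if it contains no nonzero PSD matrix. For $2\le k<n$:

- $\nu(n,k)$ is the least $N$ such that every member of $\mathcal S^{n,k}_+$ is a PSD matrix plus a sum of at most $N$ new generators;
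- $\delta(n,k)$ is the largest dimension of a PSD-free face of $\mathcal S^{n,k}_+$.

**Theorem 1.** *Let $2\le k<n$ and $r=n-k$.*

1. *We have*
$$\nu(n,k)\le\delta(n,k)\le\frac{n(r-1)}2+\frac n{k+1}.$$
*The second inequality is an equality whenever $k+1$ divides $n$.*
2. *If $r=2$, then $\nu(n,k)=\delta(n,k)=3$. Moreover, some PSD-free face is linearly isomorphic to the cone over a regular $n$-gon.*
3. *If $r\ge3$ and $n\ge2r+4$, then*
$$\nu(n,k)\ge1+\Big\lfloor\frac n{r+2}\Big\rfloor\left(\binom r2-2\right).$$
4. *We have $\nu(n,2)=\binom{n-1}2$. If $k\ge3$, $\ell$ is a positive integer and $u=n-(\ell+1)(k-1)\ge0$, then*
$$\nu(n,k)\ge1+(1-2^{-\ell})\binom u2.$$
5. *We have $\delta(n,k)\ge n(r-7)/2$.*

For $r=1$, part 1 recovers the consequence of [8, 9] described above. Parts 1 and 5 determine $\delta(n,k)$ up to $O(n)$ for all $2\le k<n$. For $\nu$ we obtain the following.

**Corollary 2.** *For $2\le k\le n-3$,*
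$$\frac{n(n-k)}{100}\le\nu(n,k)\le\frac{n(n-k)}2.$$
*If $n-k\to\infty$ and $n/(n-k)$ tends to a positive integer or to infinity, then $\nu(n,k)=(\frac12-o(1))\,n(n-k)$.*

The asymptotic statement includes the range $k=o(n)$. We do not determine the leading constant of $\nu$ for non-integer limits of $n/(n-k)$, or for fixed $n-k\ge3$.

The *Carathéodory number* of a cone is the least $N$ such that every member is a sum of at most $N$ generators, new or not.

**Corollary 3.** *For $2\le k<n$, the Carathéodory number of $\mathcal S^{n,k}_+$ lies between $n(n-k)/100$ and $n(n-k)/2+n$.*

PSD-free faces also describe the solutions of inexact relaxations.

**Corollary 4.** *Let $2\le k<n$, and consider all $C\in\mathcal S^n$ for which*
$$\min\{\langle C,X\rangle_F:\ \operatorname{tr}X=1,\ X\in\mathcal S^{n,k}_+\}<\lambda_{\min}(C).$$
*The largest dimension of the set of minimizers, over such $C$, is $\delta(n,k)-1$. This is $0$ for $k=n-1$, is $2$ for $k=n-2$, and has order $n(n-k)$ for $k\le n-3$.*

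## 3. Preliminaries

### 3.1. Notation

We write $[n]=\{1,\dots,n\}$. For $I\subseteq[n]$, $X_I$ is the principal submatrix on $I$, $v_I$ the subvector, $\mathbf 1_I$ the indicator vector, and $\mathbb R^I$ the space of vectors supported in $I$. Entries are written $x_{ij}$ and $v(i)$. The unit vectors are $\mathbf e_i$, and $\mathbb I$ is the identity matrix. We denote by $n_-(X)$ and $n_{\le0}(X)$ the numbers of negative and nonpositive eigenvalues of $X$.

For $1\le s<m$, put
$$G_{m,s}=\mathbb I_m-\tfrac1s\mathbf 1\mathbf 1^\top.$$
For $s\ge2$ this is a positive multiple of the generator $G(m,s)$ of [9]. It has exactly one negative eigenvalue, and $G_{m,s}^{-1}=G_{m,m-s}$.

Let $X\in\mathcal S^{n,k}_+$, and let $F(X)$ be the smallest face containing it. A *zero* of $X$ is a vector $v\ne0$ with $|\operatorname{supp}v|\le k$ and $v^\top Xv=0$. We call $X$ *reduced* if its zeros span $\mathbb R^n$. Define
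$$L(X)=\{Y\in\mathcal S^n:\ (Yv)_I=0\text{ for every zero }v\text{ of }X\text{ and every }k\text{-set }I\supseteq\operatorname{supp}v\}.$$

### 3.2. Preliminary Lemmas

Part 1 of the first lemma is the usual description of the faces of a spectrahedron [10]. Part 3 is the analogue of Hildebrand's criterion for copositive matrices [11, Theorem 4.5].

**Lemma 5.** *Let $X\in\mathcal S^{n,k}_+$.*

1. *$F(X)=\mathcal S^{n,k}_+\cap L(X)$, and $L(X)$ is the span of $F(X)$. Also, $Y\in L(X)$ if and only if $X\pm\varepsilon Y\in\mathcal S^{n,k}_+$ for small $\varepsilon>0$.*
2. *Let $v$ be a zero supported in the $k$-set $I$. If $|\operatorname{supp}v|<k$ or $\dim\ker X_I\ge2$, then $Yv=0$ for all $Y\in L(X)$.*
3. *$F(X)$ is PSD-free if and only if $X$ is reduced.*

*Proof.* (1) Let $Y\in F(X)$, so that $Y$ and $X-\varepsilon Y$ lie in the cone for some $\varepsilon>0$. Every zero $v$ of $X$ then satisfies $v^\top Yv=0$. As $Y_I\succeq0$, we get $Y_Iv_I=0$ for each $k$-set $I\supseteq\operatorname{supp}v$. Thus $F(X)\subseteq L(X)$. Conversely, if $Y\in L(X)$, then $\ker X_I\subseteq\ker Y_I$ for all $k$-sets $I$, so $X\pm\varepsilon Y$ lies in the cone for small $\varepsilon$. These two facts give (1).

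(2) If $|\operatorname{supp}v|<k$, then every index lies in a $k$-set containing $\operatorname{supp}v$, so $Yv=0$. If $\dim\ker X_I\ge2$, then a reduced echelon basis of the kernel consists of vectors with fewer than $k$ nonzero entries, and the first case applies to them.

(3) If $w$ is orthogonal to all zeros, then $ww^\top\in F(X)$. Conversely, a PSD matrix in $F(X)$ annihilates every zero. $\square$

All matrices in the relative interior of a face therefore have the same zeros. We also use the standard fact that $\mathcal Q\subseteq F(X)$ whenever $X$ lies in the relative interior of a convex subset $\mathcal Q$ of the cone.

**Lemma 6.** *Let $2\le k<n$.*

1. *$\nu(n,k)\le\delta(n,k)$.*
2. *If $\mathcal S^{n,k}_+$ has a polyhedral PSD-free face of dimension $d$, then $\nu(n,k)\ge d$.*
3. *$\nu(n,k)\ge\nu(n',k)$ for $k<n'\le n$.*

*Proof.* (1) Given $X$ in the cone, the set of $P\succeq0$ with $X-P\in\mathcal S^{n,k}_+$ is compact. If $P$ has maximum trace in this set, then $F(X-P)$ is PSD-free. This face is a closed pointed cone, so Carathéodory's theorem writes $X-P$ as a sum of at most $\delta(n,k)$ of its generators.

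(2) Choose a point of the face outside the finitely many subspaces spanned by fewer than $d$ of its extreme rays. In any decomposition of this point all summands lie in the face. So the PSD summand is zero, and at least $d$ generators occur.

(3) The members of the cone that vanish in the last $n-n'$ rows form a face. This face is a copy of $\mathcal S^{n',k}_+$ with the same PSD elements. $\square$

The next lemma is a known form of the inertia formula. Passing to the inverse is also used in [3, Section 7].

**Lemma 7.** *If $X\in\mathcal S^n$ is invertible, $B=X^{-1}$ and $T=[n]\setminus I$, then*
$$n_-(X)=n_-(X_I)+n_{\le0}(B_T).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathbb R^T$, and put $X(t)=(B-t\Pi)^{-1}$. For small $t>0$ the block $B_T-t\mathbb I$ is invertible, and its Schur complement is the inverse of $X(t)_I$. Additivity of inertia [12] gives $n_-(X)=n_{\le0}(B_T)+n_-(X(t)_I)$. Since $X'(t)=X(t)\Pi X(t)\succeq0$, we have $X(t)_I\succeq X_I$. Also $X(t)_I\to X_I$ as $t\to0$. Hence $n_-(X(t)_I)=n_-(X_I)$ for small $t>0$. $\square$

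**Lemma 8.** *Let $2\le s<m$ and $G=G_{m,s}$. Let $E\in\mathcal S^m$ have zero diagonal and entries in $[0,2/s]$.*

1. *$G+E\in\mathcal S^{m,s}_+$.*
2. *Fix an $(s-1)$-set $K$ and distinct $a,b\notin K$. Let $\mathcal E$ be the space of symmetric matrices that vanish on the diagonal, in the rows indexed by $K$, and at $(a,b)$. If $E\in\mathcal E$, then $G+E$ is reduced. Moreover, every $Y\in F(G+E)$ equals $\lambda G+E'$, where $\lambda\ge0$ and $E'\in\mathcal E$ is entrywise nonnegative and vanishes wherever $E$ does.*

*Proof.* (1) Every principal submatrix of order $s$ is diagonally dominant.

(2) Put $W=K\cup\{a,b\}$. The vectors $\mathbf 1_{W\setminus\{j\}}$ for $j\in W$ and $\mathbf 1_{K\cup\{i\}}$ for $i\notin W$ are zeros of $G+E$, and they span $\mathbb R^m$.

Let $Y\in F(G+E)$. The first family of zeros gives $y_{ij}=\sum_{l\in W}y_{il}$ for distinct $i,j\in W$. By symmetry, all these entries have a common value $-\lambda/s$, and then $Y_W=\lambda G_W$ with $\lambda\ge0$. The second family now gives $Y_{K\cup\{i\}}=\lambda G_{K\cup\{i\}}$. Thus $E'=Y-\lambda G\in\mathcal E$.

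For distinct $i,j\notin K$, let $I$ consist of $i$, $j$ and $s-2$ elements of $K$. Then $2e'_{ij}=\mathbf 1_I^\top Y\mathbf 1_I\ge0$. If $e_{ij}=0$, then $\mathbf 1_I$ is a zero of $G+E$, so $e'_{ij}=0$. $\square$

## 4. Proofs

### 4.1. Proof Strategy

For the upper bounds we write the matrices of a PSD-free face in a basis of zeros. Each row then has at most $r$ degrees of freedom, and symmetry makes the rows share them. For $r=2$, symmetry forces relations that leave three degrees of freedom in total.

For the lower bounds on $\nu$ we construct polyhedral PSD-free faces. They are cones over the following polytopes:

- a polygon, for $r=2$;
- a product of polytopes of edge weightings with prescribed degrees, for $r\ge3$ and $n\ge2r+4$;
- a cube, for small $k$.

The second construction glues small matrices through their inverses. Alternating this gluing with a simpler block construction, as in the Euclidean algorithm, gives the lower bound on $\delta$.

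### 4.2. Proof of Theorem 1.1

The first inequality is Lemma 6.1. For the second, let $X$ be reduced, $L=L(X)$ and $d=\dim L$. Choose a basis $v_1,\dots,v_n$ of $\mathbb R^n$ consisting of zeros, and choose $k$-sets $I_t\supseteq\operatorname{supp}v_t$. Put $T_t=[n]\setminus I_t$. Define functionals on $L$ and subspaces of $L^*$ by
$$\varphi_{st}(Y)=v_s^\top Yv_t,\qquad R_t=\operatorname{span}\{\varphi_{st}:s\ne t\}.\tag{1}$$
We have $\varphi_{st}=\varphi_{ts}$, $\varphi_{tt}=0$ and $\sum_tR_t=L^*$. Since $Lv_t\subseteq\mathbb R^{T_t}$, we also have $\dim R_t=\dim Lv_t\le r$.

We refine the ordering argument behind Shearer's inequality [13]. Let $\xi_1,\dots,\xi_n$ be independent and uniform in $[0,1]$. Let $R_t^-$ be the span of the $\varphi_{st}$ with $\xi_s<\xi_t$, and $R_t^+$ the span of those with $\xi_s>\xi_t$.

Add up the spaces $R_t$ in increasing order of $\xi_t$. When $R_t$ is added, $R_t^-$ is already present. Hence $d\le\sum_t(\dim R_t-\dim R_t^-)$. The reverse order gives the same bound with $R_t^+$. Since $R_t=R_t^-+R_t^+$, the sum of the two bounds is
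$$2d\le\sum_{t=1}^n\big(\dim R_t-\dim(R_t^-\cap R_t^+)\big).\tag{2}$$
The $t$-th term is at most $r-1$, unless $\dim R_t=r$ and $R_t^-\cap R_t^+=0$, in which case it equals $r$. We show that this exception has probability at most $2/(k+1)$.

Suppose $\dim R_t=r$, so that $Lv_t=\mathbb R^{T_t}$. If $\varphi_{st}=0$ for some $s\ne t$, then $v_s$ is supported in $I_t$. Lemma 5.2 would then give $Lv_t=0$, which is false. So the $n-1$ vectors $\varphi_{st}$, $s\ne t$, are nonzero and span a space of dimension $r$. Their matroid therefore has $j\le r$ connected components, say of sizes $a_1,\dots,a_j$.

The condition $R_t^-\cap R_t^+=0$ holds exactly when $\{s:\xi_s<\xi_t\}$ is a union of components [14, Section 4.2]. Given $\xi_t=x$, this has probability $\prod_i\pi_{a_i}$, where $\pi_a=x^a+y^a$ and $y=1-x$. Now
$$\pi_{a+b-1}-\pi_a\pi_b=xy\,(x^{a-1}-y^{a-1})(x^{b-1}-y^{b-1})\ge0.$$
Hence $\prod_i\pi_{a_i}\le\pi_{n-j}\le\pi_k$, and $\int_0^1\pi_k\,dx=2/(k+1)$. Taking expectations in (2) gives
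$$2d\le n(r-1)+\frac{2n}{k+1}.$$

If $k+1$ divides $n$, let $X$ be the direct sum of $n/(k+1)$ copies of $G_{k+1,k}$. A principal submatrix of order $k$ that meets two blocks is strictly diagonally dominant. So $X\in\mathcal S^{n,k}_+$, and $X$ is reduced because each block is. We may rescale the blocks separately and perturb all $n(r-1)/2$ pairs of entries between blocks. By Lemma 5.1, the bound is attained. $\square$

### 4.3. Proof of Theorem 1.2

By Lemma 6, the following two propositions suffice.

**Proposition 9.** *If $n\ge4$ and $X\in\mathcal S^{n,n-2}_+$ is reduced, then $\dim L(X)\le3$.*

*Proof.* Put $k=n-2$ and $L=L(X)$. We may move $X$ within the relative interior of $F(X)$. So, for any finite set of nonzero functionals on $L$, we may assume that none vanishes at $X$.

*Case 1: some zero $z$ has $|\operatorname{supp}z|<k$.* Then $Lz=0$ by Lemma 5.2. Use the notation of (1). If $z$ is supported in $I_t$, then $Lv_t=0$ by the same lemma. Otherwise $Lv_t\subseteq\mathbb R^{T_t}\cap z^\perp$, which is a line. Thus $\dim R_t\le1$ for all $t$.

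Join $s$ and $t$ when $\varphi_{st}\ne0$, and assume that $\varphi_{st}(X)\ne0$ for all such pairs. Joined indices have $R_s=R_t$. The matrix $(v_s^\top Xv_t)_{s,t}$ has zero diagonal and is block diagonal along the components of this graph. Each component with an edge therefore contributes a negative eigenvalue.

On the other hand, if the $k$-set $I$ does not contain $\operatorname{supp}z$, then $X$ is PSD on the hyperplane $\mathbb R^I+\mathbb Rz$. So $n_-(X)\le1$, at most one component has an edge, and $\dim L\le1$.

*Case 2: every zero has exactly $k$ nonzero entries.* Define a graph $\Gamma$ on $[n]$ by making $ab$ an edge when $X_{[n]\setminus\{a,b\}}$ is singular. Each edge has a zero $v_{ab}$, unique up to scaling, which vanishes exactly at $a$ and $b$. These vectors span $\mathbb R^n$, so $\Gamma$ has at least $n\ge4$ edges. Its edges thus form neither a star nor a triangle, and we may assume that $12$ and $34$ are edges.

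For $Y\in L$, write $Yv_{ab}=\alpha_{ab}(Y)\mathbf e_a+\alpha_{ba}(Y)\mathbf e_b$. If $ab$ and $cb$ are distinct edges, the symmetry of $Y$ gives
$$v_{cb}(a)\,\alpha_{ab}=v_{ab}(c)\,\alpha_{cb},$$
and both coefficients are nonzero. Hence there are functionals $g_b\in L^*$, one for each non-isolated vertex, and nonzero scalars $\mu_{ab}$ such that
$$Yv_{ab}=\mu_{ab}\,g_b(Y)\,\mathbf e_a+\mu_{ba}\,g_a(Y)\,\mathbf e_b.\tag{3}$$
Assume that $g_b(X)\ne0$ whenever $g_b\ne0$. For disjoint edges $ab$ and $cd$, symmetry gives
$$\mu_{ab}v_{cd}(a)\,g_b+\mu_{ba}v_{cd}(b)\,g_a=\mu_{cd}v_{ab}(c)\,g_d+\mu_{dc}v_{ab}(d)\,g_c.\tag{4}$$
All four coefficients are nonzero. So if three of these functionals vanish at $Y$, then so does the fourth.

Let $Y\in L$ satisfy $g_1(Y)=g_2(Y)=g_3(Y)=0$. It suffices to prove that $Y=0$. By (4), $g_4(Y)=0$. Let $H$ be the set of non-isolated vertices $c$ with $g_c(Y)\ne0$, so that $|H|\le n-4$. An edge $cd$ with $c\in H$ is disjoint from $12$ or from $34$, so $d\in H$ by (4). Thus no edge leaves $H$.

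Put $z=v_{12}$, and define $h\in\mathbb R^H$ by $h(c)=z(c)g_c(X)/g_c(Y)$ for $c\in H$. Its support is exactly $H$. For an edge $cd$ inside $H$, equations (3) and (4) give
$$h^\top Xv_{cd}=\frac{g_c(X)g_d(X)}{g_c(Y)g_d(Y)}\Big(\mu_{cd}z(c)g_d(Y)+\mu_{dc}z(d)g_c(Y)\Big)=0.$$
For an edge outside $H$, we have $h^\top Xv_{cd}=0$ by (3). The zeros span, so $Xh=0$. If $H$ were nonempty, $h$ would be a zero with fewer than $k$ nonzero entries. Hence $H=\emptyset$. By (3), $Y$ annihilates every zero, so $Y=0$. $\square$

The zeros in the next construction vanish at two cyclically consecutive positions. Hildebrand [15] studies this support pattern for copositive matrices.

**Proposition 10.** *For $n\ge4$, the cone $\mathcal S^{n,n-2}_+$ has a PSD-free face linearly isomorphic to the cone over a regular $n$-gon.*

*Proof.* Let $\theta=2\pi/n$. For $a\in\mathbb Z$, put $p_a=(\cos a\theta,\sin a\theta,1)^\top$, and write $[a,b,c]=\det(p_a,p_b,p_c)$. This determinant is positive for $a<b<c<a+n$. For $y\in\mathbb R^3$, put $g_a=p_a^\top y$. The set
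$$\Omega=\{y\in\mathbb R^3:\ g_a\ge0\text{ for all }a\}$$
is a cone over a regular $n$-gon, with interior point $y_0=(0,0,1)^\top$.

Extend the unit vectors to all integer indices by $\mathbf e_{a+n}=-\mathbf e_a$, and set
$$v_a=\sum_{c=a}^{a+n-1}[a,a+1,c]\,\mathbf e_c,\qquad w_a(y)=g_{a+1}\mathbf e_a-g_a\mathbf e_{a+1}.$$
Then $\mathbf e_c^\top v_a=[a,a+1,c]$ for $a\le c\le a+n+1$. In particular, $v_a^\top w_a(y)=0$. Let $V$ and $W(y)$ be the matrices with columns $v_a$ and $w_a(y)$, for $a\in[n]$.

*Step 1: inertia at $y_0$.* With $\rho=2\sin(\theta/2)$, we have
$$[a,a+1,c]=\rho\big(\cos(\theta/2)-\cos((c-a-\tfrac12)\theta)\big).$$
Hence $w_b(y_0)^\top v_a=-\rho^2\sin((b-a)\theta)$ for $a\le b\le a+n$. For $b=a-1$ the value is $-\rho^2\sin\theta$, because $w_{a-1}=-w_{a+n-1}$. Let $S$ be the orthogonal matrix with $S\mathbf e_a=\mathbf e_{a+1}$. The three-term recurrence for the sine gives
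$$(2\cos\theta\,\mathbb I-S-S^\top)\,W(y_0)^\top V=2\rho^2\sin\theta\,\mathbb I.$$
The first factor has eigenvalues $2\cos\theta-2\cos((2j-1)\pi/n)$ for $j\in[n]$. These are negative for $j=1,n$ and positive otherwise. So $W(y_0)^\top V$ is symmetric and invertible, with exactly two negative eigenvalues.

In particular $V$ is invertible, and $Y(y)=W(y)V^{-1}$ is an injective linear function of $y$. Since $V^\top Y(y_0)V=V^\top W(y_0)$, the matrix $X=Y(y_0)$ is symmetric and $n_-(X)=2$.

*Step 2: $Y(\Omega)\subseteq\mathcal S^{n,n-2}_+$.* Let $y$ be interior to $\Omega$. The points $p_a/g_a$ are the vertices, in cyclic order, of a convex polygon in the plane $\{p:y^\top p=1\}$. For $a\le b\le a+n$, put
$$\tau_{ab}=\sum_{c=a}^{b-1}\frac{[a,c,c+1]}{g_ag_cg_{c+1}}.$$
Up to a common positive factor, this is the area of the part of the polygon with vertices $a,\dots,b$. So $\tau_{ab}\ge0$, and $\tau_{ab}+\tau_{b,a+n}$ equals a constant $\tau>0$.

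Define a symmetric matrix $B$ by
$$\mathbf e_a^\top B\mathbf e_b=g_ag_b(\tau_{ab}-\tau/2)\qquad(1\le a\le b\le n).$$
By the identity $\tau_{ab}+\tau_{b,a+n}=\tau$, this formula holds whenever $a\le b\le a+n$. For $c\le a<c+n$, we obtain
$$\mathbf e_c^\top Bw_a(y)=g_cg_ag_{a+1}(\tau_{ca}-\tau_{c,a+1})=-[c,a,a+1]=-\mathbf e_{c+n}^\top v_a=\mathbf e_c^\top v_a.$$
Thus $BW(y)=V$ and $Y(y)=B^{-1}$. By linearity, $Y(y)$ is symmetric for all $y\in\mathbb R^3$.

The matrix $Y(y)$ is invertible throughout the interior of $\Omega$, so it has exactly two negative eigenvalues there. Every $2\times2$ principal submatrix of $B$ is negative semidefinite, because $b_{aa}=-g_a^2\tau/2$ and $|b_{ab}|\le g_ag_b\tau/2$. Lemma 7 gives $Y(y)\in\mathcal S^{n,n-2}_+$. By continuity this holds on all of $\Omega$.

*Step 3: $F(X)=Y(\Omega)$.* The $v_a$ are zeros of $X$, so $X$ is reduced. Step 2 and Lemma 5.1 give $Y(\mathbb R^3)\subseteq L(X)$, and Proposition 9 gives equality.

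Suppose $Y(y)\in\mathcal S^{n,n-2}_+$, and fix $a$. Since $n\ge4$, the number $t=[a-1,a,a+2]/[a,a+1,a+2]$ is positive. The vector $z=v_{a-1}-tv_a$ is orthogonal to $\mathbf e_a$ and $\mathbf e_{a+2}$. Therefore
$$0\le z^\top Y(y)z=-2t\,v_{a-1}^\top w_a(y)=2t\,[a-1,a,a+1]\,g_a.$$
So $y\in\Omega$, and $F(X)=Y(\Omega)$. $\square$

### 4.4. Proof of Theorem 1.3

**Proposition 11** (Gluing). *Let $r\ge3$ and $k=n-r$. Partition $[n]$ into $q\ge2$ sets $C_i$ of sizes $m_i=r+s_i$, where $s_i\ge2$, and put $G_i=G_{m_i,s_i}$. For every neighbourhood $\mathcal N$ of $G_{n,k}$, there are open neighbourhoods $\mathcal N_i$ of $G_i$ and a map*
$$\Phi:\prod_{i=1}^q\big(\mathcal N_i\cap\mathcal S^{m_i,s_i}_+\big)\to\mathcal N\cap\mathcal S^{n,k}_+$$
*with the following properties, for tuples $M=(M_i)$ and $M'=(M_i')$ in its domain.*

1. *If $M_i'\mathbf 1=M_i\mathbf 1$ for all $i$, then $\Phi(M')-\Phi(M)=\bigoplus_i(M_i'-M_i)$.*
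2. *If every $M_i$ is reduced, then so is $X=\Phi(M)$. In that case every $Y\in F(X)$ has the form*
$$Y=\lambda X+\bigoplus_i(N_i-\lambda M_i),\qquad\text{where }\lambda\in\mathbb R,\ N_i\in F(M_i),\ N_i\mathbf 1=\lambda M_i\mathbf 1.$$

*Proof.* Shrink $\mathcal N$ so that it is open and its members are invertible with exactly one negative eigenvalue. Let $B(M)$ have diagonal blocks $M_i^{-1}$ and all other entries equal to $-\gamma$. For $M_i=G_i$ and $\gamma=1/r$, this matrix is $G_{n,r}=G_{n,k}^{-1}$.

Fix $\gamma$ slightly larger than $1/r$. Then the following hold at $M=(G_i)$, and hence on a product of open neighbourhoods $\mathcal N_i$:

- each $M_i$ is invertible, with exactly one negative eigenvalue;
- $B(M)$ is invertible, and $B(M)^{-1}\in\mathcal N$;
- $\mathbf 1_T^\top B(M)\mathbf 1_T<0$ for every $r$-set $T$ that meets two blocks.

Put $\Phi(M)=B(M)^{-1}$. By Lemma 7, $\Phi(M)\in\mathcal S^{n,k}_+$ provided no $B(M)_T$ with $|T|=r$ is positive definite. If $T$ meets two blocks, this follows from the third property. If $T\subseteq C_i$, it follows from Lemma 7 applied to $M_i\in\mathcal S^{m_i,s_i}_+$.

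(1) Put $D=\bigoplus_iM_i$ and $D'=\bigoplus_iM_i'$. Then $B:=B(M)=D^{-1}+Z$ and $B':=B(M')=D'^{-1}+Z$, where $Z$ is constant on each $C_i\times C_j$. The matrix $\Delta=D'-D$ satisfies $\Delta Z=Z\Delta=0$. Hence
$$B\Delta B'=D^{-1}\Delta D'^{-1}=D^{-1}-D'^{-1}=B-B',$$
which gives $\Delta=B'^{-1}-B^{-1}$.

(2) Let $\iota_i$ be the $n\times m_i$ matrix that extends a vector on $C_i$ by zeros. Let $\Lambda_i=B\iota_iM_i$, the $i$-th block column of the invertible matrix $BD$. Put $u_i=M_i\mathbf 1\ne0$. The vector $\Lambda_iv$ equals $v$ on $C_i$ and has the constant value $-\gamma u_i^\top v$ elsewhere. Also
$$X\Lambda_i=\iota_iM_i,\qquad\Lambda_i^\top X\Lambda_i=M_i.$$
If $v$ is supported in an $s_i$-set $I\subseteq C_i$, then $\Lambda_iv$ is supported in the $k$-set $I\cup([n]\setminus C_i)$. So $\Lambda_i$ maps zeros of $M_i$ to zeros of $X$. These images together span $\mathbb R^n$, so $X$ is reduced.

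Let $Y\in F(X)$, and put $N_i=\Lambda_i^\top Y\Lambda_i$. The statement about supports shows that $N_i\in\mathcal S^{m_i,s_i}_+$. If $v$ is a zero of $M_i$ supported in $I$, then $Y\Lambda_iv$ is supported in $C_i\setminus I$. The zeros of $M_i$ span, so $Y\Lambda_i=\iota_iN_i$ and $N_i\in L(M_i)$. Thus $N_i\in F(M_i)$.

For $i\ne j$, we have $\Lambda_j^\top Y\Lambda_i=-\gamma u_j(N_i\mathbf 1)^\top$. The symmetry of $Y$ gives
$$u_j(N_i\mathbf 1)^\top=(N_j\mathbf 1)u_i^\top.$$
As $q\ge2$ and the $u_i$ are nonzero, there is a single $\lambda$ with $N_i\mathbf 1=\lambda u_i$ for all $i$. Each $N_i-\lambda M_i$ then annihilates $\mathbf 1$. It follows that $Y$ and $\lambda X+\bigoplus_i(N_i-\lambda M_i)$ have the same product with every $\Lambda_i$, so they are equal. $\square$

*Proof of Theorem 1.3.* Partition $[n]$ into $q=\lfloor n/(r+2)\rfloor\ge2$ blocks of size at least $r+2$, and apply Proposition 11. On the block $C_i$, choose $K_i$ and $\mathcal E_i$ as in Lemma 8. Then $\dim\mathcal E_i=\binom{r+1}2-1$. Let $A_i$ be the $0/1$ matrix in $\mathcal E_i$ with the largest support. For $\varepsilon>0$, define the polytope
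$$\mathcal P_i=\{E\in\mathcal E_i:\ E\ge0\text{ entrywise},\ E\mathbf 1=\varepsilon A_i\mathbf 1\}.$$
It contains $\varepsilon A_i$ in its relative interior. Only $r+1$ of the row-sum equations are nontrivial, so
$$\dim\mathcal P_i\ge\binom{r+1}2-1-(r+1)=\binom r2-2.$$
The members of $\mathcal P_i$ have entries at most $\varepsilon r$. So for small $\varepsilon$ we have $G_i+\mathcal P_i\subseteq\mathcal N_i\cap\mathcal S^{m_i,s_i}_+$.

Put $M_i=G_i+\varepsilon A_i$ and $X=\Phi(M)$. By Lemma 8 and Proposition 11, $X$ is reduced, and the polytope
$$\mathcal Q=\Big\{X+\bigoplus_i(E_i-\varepsilon A_i):\ E_i\in\mathcal P_i\Big\}$$
lies in $\mathcal S^{n,k}_+$. It contains $X$ in its relative interior, so $\mathcal Q\subseteq F(X)$.

Conversely, let $Y\in F(X)$, with $\lambda$ and $N_i$ as in Proposition 11. By Lemma 8, $N_i=\lambda_iG_i+E_i'$ with $\lambda_i\ge0$ and $E_i'\in\mathcal E_i$ entrywise nonnegative. Read the equation $N_i\mathbf 1=\lambda M_i\mathbf 1$ in a row indexed by $K_i$. Since $G_i\mathbf 1=-(r/s_i)\mathbf 1$, this gives $\lambda_i=\lambda$. The remaining rows give $E_i'\in\lambda\mathcal P_i$, so $Y\in\lambda\mathcal Q$.

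Hence $F(X)$ is the cone over $\mathcal Q$. The trace is a positive constant on $\mathcal Q$, so this cone has dimension at least $1+q\big(\binom r2-2\big)$. Lemma 6.2 completes the proof. $\square$

### 4.5. Proof of Theorem 1.4

Let $k\ge3$. Partition $[n]$ into sets $K_0,\dots,K_\ell$ of size $k-1$ and a set $U$ of size $u$. Give each $j\in U$ a label $\sigma(j)\in\{\pm1\}^\ell$, and call a pair in $U$ *free* if its labels differ. By averaging over all labellings, we may assume that at least $(1-2^{-\ell})\binom u2$ pairs are free.

Let $\mathcal Q$ be the cube of symmetric matrices with diagonal entries $k-1$ and
$$x_{ij}\in[-1,1]\ \text{ for free pairs},\qquad x_{ij}=-\sigma_c(j)\ \text{ for }i\in K_c,\ c\ge1,\ j\in U,$$
all other entries being $-1$. Let $X$ be its centre. By Lemma 8.1, $\mathcal Q\subseteq\mathcal S^{n,k}_+$, so $\mathcal Q\subseteq F(X)$.

Apply Lemma 8.2 to $X/k$, with $K=K_0$ and $a,b\in K_1$. It shows that $X$ is reduced. It also shows that each $Y\in F(X)$ has diagonal entries $(k-1)\lambda$ for some $\lambda\ge0$, and that $y_{ij}\ge-\lambda$, with equality wherever $x_{ij}=-1$.

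For $c\ge1$ and $j\in U$, the vector $\mathbf 1_{K_c}+\sigma_c(j)\mathbf e_j$ is a zero of $X$. This forces $y_{ij}=-\lambda\sigma_c(j)$ for $i\in K_c$. Now take a free pair, ordered so that $\sigma_c(i)=1$ and $\sigma_c(j)=-1$ for some $c$. Choose $K'\subset K_c$ of size $k-2$, and put $v=\mathbf 1_{K'}+\mathbf e_i-\mathbf e_j$. Then
$$0\le v^\top Yv=2(\lambda-y_{ij}).$$
Hence $Y\in\lambda\mathcal Q$. So $F(X)$ is the cone over $\mathcal Q$, and Lemma 6.2 gives the bound.

Now let $k=2$. Consider the cube of symmetric matrices with unit diagonal, $x_{23}=-1$, $x_{1j}=-1$ for $j>1$, and all other entries in $[-1,1]$. By Lemma 8 and the $2\times2$ minors, the cone over this cube is a PSD-free face. Its dimension is $\binom n2-n+1=\binom{n-1}2$, which gives the lower bound.

For the upper bound it suffices, as in Lemma 6.1, to decompose a nonzero reduced $X$. Delete its zero rows and columns. What remains is a reduced matrix of some order $m\le n$, which we scale by a diagonal congruence to have unit diagonal. Its zeros correspond, up to scaling, to the pairs with $|x_{ij}|=1$, so there are at least $m$ such pairs. The matrix therefore lies in a face of dimension at most $\binom m2-m$ of the cube $\{x_{ii}=1,\ |x_{ij}|\le1\}$. So it is a convex combination of at most $\binom{m-1}2$ vertices of this cube. These vertices are generators by [9, Theorem 1.2], since their $2\times2$ principal submatrices are PSD of rank one. They remain generators after undoing the scaling and restoring the zero rows. $\square$

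### 4.6. Proof of Theorem 1.5

Let $d(n,k)$ be the largest $d$ such that every neighbourhood of $G_{n,k}$ contains a reduced $X\in\mathcal S^{n,k}_+$ with $\dim L(X)\ge d$. This is well defined because $G_{n,k}$ is reduced, and $\delta(n,k)\ge d(n,k)$. We prove $d(n,k)\ge n(r-7)/2$ by induction on $n$. We may assume $r\ge8$.

*Case 1: $k-3\le r\le k+1$.* Choose disjoint $(r-1)$-sets $A,A'\subset[n]$. Form $X$ from $G_{n,k}$ by adding a small $\varepsilon>0$ to the entries between $A$ and $A'$. The principal submatrices of $X$ on $[n]\setminus A$ and $[n]\setminus A'$ both equal $G_{k+1,k}$. These two sets cover $[n]$, so $X$ is reduced. By Lemma 8.1, the altered entries can be perturbed freely. Since $n\le2r+3$,
$$d(n,k)\ge(r-1)^2\ge n(r-7)/2.$$

*Case 2: $r\ge k+2$.* Put $m=n-k-1=r-1\ge k+1$. Let $X$ have diagonal blocks $G_{k+1,k}$ and $M$, and all other entries $-1/k+\varepsilon$, with $\varepsilon>0$ small. Here $M\in\mathcal S^{m,k}_+$ is reduced and $\dim L(M)\ge d(m,k)$. We take $M$ so close to $G_{m,k}$ that every principal submatrix of order $k$ meeting both blocks is strictly diagonally dominant.

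Then $X$ lies in $\mathcal S^{n,k}_+$ and is reduced. The space $L(X)$ contains $0\oplus L(M)$ and all symmetric matrices supported between the two blocks. By induction,
$$d(n,k)\ge\frac{m(m-k-7)}2+(k+1)m=\frac{(r-1)(n-6)}2\ge\frac{n(r-7)}2.$$

*Case 3: $r\le k-4$.* Partition $[n]$ into $q-1\ge1$ blocks of size $r+2$ and one block of size $m$, where $r+2\le m\le2r+3$. Then $n-m\ge n/3$.

In Proposition 11, choose reduced matrices $M_i\in\mathcal N_i$ with $\dim L(M_i)\ge d(m_i,s_i)$. Then $X=\Phi(M)$ is reduced. By Proposition 11.1 and Lemma 5.1, $L(X)$ contains $\bigoplus_i\Delta_i$ whenever $\Delta_i\in L(M_i)$ and $\Delta_i\mathbf 1=0$. Hence
$$d(n,k)\ge\sum_id(m_i,s_i)-n.$$
Lemma 8, applied to a small nonnegative $E\in\mathcal E$ of largest support, gives $d(r+2,2)\ge\dim\mathcal E=(r+2)(r-1)/2$. Using the induction hypothesis for the last block, we obtain
$$d(n,k)\ge\frac{m(r-7)}2+\frac{(n-m)(r-1)}2-n=\frac{n(r-7)}2+3(n-m)-n\ge\frac{n(r-7)}2.\qquad\square$$

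### 4.7. Proofs of the corollaries

*Proof of Corollary 2.* The upper bound follows from Theorem 1.1. Write $\nu=\nu(n,k)$ and $r=n-k\ge3$. For $k=2$, both assertions follow from Theorem 1.4, so let $k\ge3$.

Suppose $n\ge2r+4$. Then $\lfloor n/(r+2)\rfloor\ge\frac{2n}{3(r+2)}$ and $\binom r2-2\ge\frac{r(r+2)}{15}$. Theorem 1.3 gives $\nu\ge2nr/45$.

Otherwise $n\ge2k-3$. By Lemma 6.3 and Theorem 1.2, $\nu\ge\nu(k+2,k)=3$. For $k\ge7$, Theorem 1.3 also gives
$$\nu\ge\nu(2k-4,k)\ge(k-4)(k-5)-3.$$
Together these imply $\nu\ge(k-1)^2/12$. Put $u=n-2(k-1)$. If $u\ge0$, Theorem 1.4 with $\ell=1$ gives $\nu\ge1+u(u-1)/4\ge u^2/5$. So, whatever the sign of $u$,
$$n=2(k-1)+u\le(2\sqrt{12}+\sqrt5)\sqrt\nu<10\sqrt\nu.$$
This proves the lower bound.

Now let $r\to\infty$. If $n/r\to\infty$, the asymptotic formula follows from Theorem 1.3. If $n/r\to1$, then $k=o(n)$, and it follows from Theorem 1.4 with $\ell$ fixed but arbitrarily large. Finally, suppose that $n/r$ tends to an integer $q\ge2$. Put
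$$r'=\min\Big\{r,\Big\lfloor\frac{k-2q}{q-1}\Big\rfloor\Big\}.$$
Then $r'/r\to1$ and $k+r'\ge q(r'+2)$. By Lemma 6.3 and Theorem 1.3,
$$\nu\ge\nu(k+r',k)\ge q\left(\binom{r'}2-2\right)=\big(\tfrac12-o(1)\big)nr.\qquad\square$$

*Proof of Corollary 3.* A PSD matrix is a sum of at most $n$ rank-one PSD matrices, and these are generators [8, Lemma 4.2]. So the Carathéodory number lies between $\nu(n,k)$ and $\nu(n,k)+n$. This gives the upper bound, and also the lower bound for $k\le n-3$. The number is at least $k$ as well, because $\mathcal S^{n,k}_+$ has a face isomorphic to $\mathcal S^k_+$. If $n-k\le2$, then $k\ge n/2\ge n(n-k)/4$. $\square$

*Proof of Corollary 4.* Let $\mu<\lambda_{\min}(C)$ be the minimum. The minimizers form the trace-one section of the face exposed by $C-\mu\mathbb I$. This matrix is positive definite, so the face is PSD-free, and the section has dimension at most $\delta(n,k)-1$.

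Conversely, let $X$ be reduced with $\dim F(X)=\delta(n,k)$. Let $C$ be the sum, over all $k$-sets $I$, of the orthogonal projections of $\mathbb R^n$ onto $\ker X_I\subseteq\mathbb R^I$. The zeros of $X$ span, so $C$ is positive definite. On $\mathcal S^{n,k}_+$ we have $\langle C,Y\rangle_F\ge0$, with equality exactly on $F(X)$. So the minimum is $0<\lambda_{\min}(C)$, and the set of minimizers has dimension $\delta(n,k)-1$. The stated values follow from Theorem 1 and Corollary 2, since $\delta(n,k)\ge\nu(n,k)\ge3$ for $k\le n-2$. $\square$
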